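# The Graphical Nadaraya Watson estimator of every order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graphical Nadaraya Watson estimator of order $m$ averages the labels at the far ends of all self-avoiding paths of length $m$ that leave a node. It was defined for all $1\le m\le n$ in (Gjorgjevski 2022), with the suggestion that it concentrates around $T^mf/T^m1$, where $T$ is the integral operator of the latent position model. We determine what it estimates for every $m$, for kernels $\rho_nK$ with $K$ continuous and positive.

The suggested limit is correct when $m=o(n)$. When $m/n\to t>0$ it is wrong, unless all expected degrees are equal. A long path uses up the well connected nodes, and the design must be replaced by a depleted design which solves a nonlinear eigenvalue problem. As $t$ goes from 0 to 1, the limiting weights move from the Perron eigenfunction of $K$ to its Sinkhorn scaling. For positive semidefinite kernels, this turns a bias towards high degree nodes into a bias against them.

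For $t<1$ the degrees may diverge arbitrarily slowly. For Hamilton paths the result holds down to the connectivity threshold.

## Contents

1. Introduction
2. Computing the limit
3. Bounding the number of continuations
4. Controlling the bulk of the path
5. Controlling the endpoint
6. Risk convergence for all orders
7. Appendix

## 1 Introduction

### 1.1 Graph regression and higher order estimators

**The GNW estimator** In a latent position model, nodes have hidden i.i.d. positions and are joined with a probability given by a kernel. The Graphical Nadaraya Watson (GNW) estimator predicts a missing label by the mean label of the neighbours. Its variance is of the order of the inverse expected degree (Gjorgjevski 2022). This one-hop theory is developed further in (Gjorgjevski–Keriven–Barthelmé–De Castro).

**Higher orders** Section 6.7 of (Gjorgjevski 2022) weights each label by the number of self-avoiding paths of length $m$ leading to it, for any $m\le n$. For a fixed kernel, it treats $m=2$ and sketches an induction on $m$. We ask what this estimator converges to over the whole range $1\le m\le n$, and whether diverging degrees still suffice.

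**Oversmoothing** Repeated neighbour averaging converges to the degree weighted mean of the labels, after which further repetitions change nothing (Keriven). The order $m$ estimator also forgets its starting point as $m\to\infty$. We will see that its limit nevertheless keeps moving, on the scale $m\asymp n$.

### 1.2 Long paths in random graphs

**Logarithmic length** Counts of self-avoiding paths of length $O(\log n)$ are a standard tool in community detection (Massoulié; Hopkins–Steurer). Those results hold even at bounded degree, but such paths are too short to deplete the graph.

**Hamilton cycles** The number of Hamilton cycles is known up to a factor $e^{o(n)}$ in Dirac graphs, through an entropy formula (Cuckler–Kahn; see Joos–Xie for hypergraphs). It is also known in $G(n,p)$ down to the Hamiltonicity threshold (Glebov–Krivelevich). Estimates of this precision do not determine the law of a single endpoint, which is what the estimator depends on.

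**The cavity method** Cycles of linear length in sparse random graphs were studied by nonrigorous methods in (Marinari–Semerjian). Our Equation (3) is the formal large degree limit of their belief propagation equation (12), and its form should be credited to them. We know of no earlier proof of an endpoint law for uniform paths of linear length in an inhomogeneous random graph, dense or sparse.

### 1.3 Framework

Let $p$ be a probability measure with full support on a compact metric space $Q$. Integrals are with respect to $p$ unless stated otherwise. The kernel is
$$k_n=\rho K,\qquad \rho=\rho_n\in(0,1],$$
where $K$ is continuous and symmetric and $0<\kappa\le K\le1$. Examples are Gaussian kernels on compact sets and block models with positive entries.

Node $0$ has position $X_0=x$. The nodes of $[n]$ have i.i.d. positions $X_i$ with law $p$. Given the positions, the edge indicators $A_{uv}$ are independent with means $k_n(X_u,X_v)$, and there are no loops. The labels are $Y_i=f(X_i)+\epsilon_i$, where $f$ is measurable and $|f|\le B$. The $\epsilon_i$ are i.i.d. and centered, have variance $\sigma^2$, and are independent of everything else.

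A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. Its length is its number of edges, and it is *rooted* if it starts at $0$. Let $w_m(i)$ be the number of rooted paths of length $m$ ending at $i$, and let $Z_m=\sum_iw_m(i)$. The **GNW estimator of order $m$** is
$$\hat f_{GNW,m}(x)=\frac1{Z_m}\sum_{i=1}^nY_i\,w_m(i).\tag{1}$$

We write $\gamma=(\gamma_0,\dots,\gamma_m)$ for a uniformly chosen rooted path of length $m$, and $\langle\cdot\rangle$ for the average over this choice. The estimator and all functions of $\gamma$ are set to $0$ when $Z_m=0$.

Let $H$ be the graph induced on $[n]$, and let $\deg$ denote degrees in $H$. We write $(n)_m=n!/(n-m)!$, and "whp" means with probability tending to one.

### 1.4 Expected local degrees

Put $T\psi(y)=\int K(y,z)\psi(z)\,p(dz)$, $c=T1$ and $d=n\rho$. The expected local degree is $d_n(y)=d\,c(y)$. Unless stated otherwise, $d\to\infty$ and $n$ is large. For paths that cover almost all nodes we also require
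$$\liminf_{n\to\infty}\ \min_{y\in Q}\frac{d_n(y)}{\log n}>1.\tag{2}$$

### 1.5 Walks and paths: similarities and differences

The expected numerator and denominator of (1) have ratio $T^mf(x)/T^m1(x)$ for every $m$. This describes a walk which draws on the full design $p$ at each step. A path can only draw on the nodes it has not yet used.

As motivation, suppose that $m\approx tn$ and that the unused nodes have density $\alpha$ with respect to $p$. A walk weighted by $K\alpha$ visits positions with density $\alpha\varphi^2$, where $\varphi$ is the normalized positive eigenfunction of $\psi\mapsto T(\alpha\psi)$. Every node is either used or unused, so $(1-t)\alpha+t\alpha\varphi^2=1$. This leads to
$$T(\alpha\varphi)=\Lambda\varphi,\qquad \alpha=\frac1{1-t+t\varphi^2},\qquad \int\alpha=\int\alpha\varphi^2=1.\tag{3}$$
We will show that (3) has a unique solution $(\varphi_t,\alpha_t,\Lambda_t)$. Define
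$$T_t\psi=T(\alpha_t\psi),\qquad b_m^t(f,x)=\frac{T_t^mf(x)}{T_t^m1(x)},\qquad g_t=\frac{\alpha_t\varphi_t}{\int\alpha_t\varphi_t}.\tag{4}$$

Our main result, Theorem 6.1, is that $\hat f_{GNW,m}(x)-b_m^{m/n}(f,x)\to0$ in mean square, uniformly in $m$ and $x$. If $m\to\infty$ and $m/n\to t$, the limit is $\int fg_t$. Here $g_0$ is the Perron eigenfunction of $T$. At the other end, $g_1\,Tg_1$ is constant, so a multiple of $g_1$ scales $K$ to a doubly stochastic kernel (Sinkhorn).

### 1.6 Strategy

The noiseless part of (1) is $\langle f(X_{\gamma_m})\rangle$. The main difficulty is that the unused nodes depend on the graph through the path. A sparse graph also contains hubs and dead ends, where the endpoint might be trapped.

**Outline** Section 2 solves (3). Section 3 shows that traps are negligible, and counts paths one step at a time with relative error $o(1)$ per step. Section 4 deduces which nodes a typical path uses. Section 5 finds the law of the endpoint. For $t=1$ there is no room left to extend the path, so we rotate it instead and use a decoupling argument. Section 6 collects the results.

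## 2 Computing the limit

For a solution of (3), let $g=\alpha\varphi/\int\alpha\varphi$ and
$$P(y,z)=\frac{K(y,z)\alpha(z)\varphi(z)}{\Lambda\varphi(y)}=\frac{K(y,z)g(z)}{Tg(y)},\qquad \nu=\alpha\varphi^2.\tag{5}$$
Then $P$ is a transition density. Its stationary density is $\nu$, because $\nu(y)P(y,z)$ is symmetric. Moreover,
$$\prod_{i=1}^mK(y_{i-1},y_i)\alpha(y_i)=\Lambda^m\frac{\varphi(y_0)}{\varphi(y_m)}\prod_{i=1}^mP(y_{i-1},y_i).\tag{6}$$

**Lemma 2.1.** *For each $t\in[0,1]$, Equation (3) has exactly one solution with $\varphi$ continuous and positive. It satisfies $\kappa\le\varphi_t\le1/\kappa$ and $\Lambda_t\le1$. The map $t\mapsto\varphi_t$ is continuous in the supremum norm.*

*Proof.* Since $(1-t)\alpha+t\alpha\varphi^2=1$, the two normalizations in (3) are equivalent to
$$\int\frac{\varphi^2-1}{1-t+t\varphi^2}=0.$$
The integrand is strictly increasing in $\varphi$. So each continuous $\psi$ with $\kappa\le\psi\le1$ has exactly one positive multiple $\varphi$ satisfying this condition. This multiple lies in $[\kappa,1/\kappa]$ and depends continuously on $\psi$.

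Given a continuous probability density $g$, normalize $\psi=Tg$ in this way and form $\alpha\varphi/\int\alpha\varphi$. This is a continuous map of a closed convex subset of $C(Q)$ into itself, with bounded equicontinuous image. Schauder's theorem gives a fixed point, which solves (3). Also $\Lambda=\int\alpha\varphi\,T(\alpha\varphi)\le(\int\alpha\varphi)^2\le1$.

For two solutions, stationarity gives
$$\iint\big(\nu(y)P(y,z)-\nu'(y)P'(y,z)\big)\log\frac{P(y,z)}{P'(y,z)}=\int(\nu-\nu')\log\frac\alpha{\alpha'}.$$
The left side is a sum of two averaged Kullback–Leibler divergences. The right side vanishes for $t=0$. For $t>0$ it is nonpositive, because $t(\nu-\nu')=-(1-t)(\alpha-\alpha')$. Thus $P=P'$, and so $\alpha\varphi\propto\alpha'\varphi'$. Applying $T$ gives $\varphi\propto\varphi'$, and the normalization gives equality.

Continuity in $t$ follows from uniqueness and the Arzelà–Ascoli theorem. □

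**Lemma 2.2.** *For all $t$, $m$ and $y$,*
$$\Big|b_m^t(f,y)-\int fg_t\Big|\le4B\kappa^{-2}(1-\kappa)^m.\tag{7}$$
*Let $(\xi_i)$ be the Markov chain with transition density $P$ and $\xi_0=x$. For bounded measurable $F$, put $\pi(F)=\iint F(y,z)\nu(y)P(y,z)$. There is $C=C(F,\kappa)$ such that for all $r>0$,*
$$\mathbb P\Big(\Big|\sum_{i=1}^mF(\xi_{i-1},\xi_i)-m\pi(F)\Big|\ge r\Big)\le Ce^{-r^2/(Cm)}.\tag{8}$$

*Proof.* By (5), $P(y,z)\ge\kappa g(z)$, so $P$ contracts oscillations by a factor $1-\kappa$. By (6), $b_m^t(f,\cdot)=P^m(f/\varphi)/P^m(1/\varphi)$. The function $(f-\int fg)/\varphi$ has $\nu$-mean zero and oscillation at most $4B/\kappa$, while $P^m(1/\varphi)\ge\kappa$. This proves (7).

Let $\bar F(y)=\int F(y,\cdot)P(y,\cdot)-\pi(F)$. The function $\psi=\sum_{j\ge0}P^j\bar F$ is bounded. The variables $F(\xi_{i-1},\xi_i)-\pi(F)+\psi(\xi_i)-\psi(\xi_{i-1})$ are bounded martingale differences, so Azuma's inequality gives (8). □

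## 3 Bounding the number of continuations

We fix the scales
$$s=\lceil\log n\rceil,\qquad N=\lfloor nd^{-1/5}\rfloor,\qquad D=d^{19/20},\qquad\beta=d^{-1/50}.$$
Note that $\beta\ge n^{-1/50}$.

### 3.1 Properties of the graph

For a path of $H$ of length $j\ge1$, let $\Delta$ be the sum of the degrees of its nodes. Call the path *heavy* if $\Delta>8d(j+1)$.

**Lemma 3.1.** *The following hold whp.*

- *(a) For all $S,U\subseteq[n]$, $\big|\sum_{u\in S,v\in U}(A_{uv}-k_n(X_u,X_v))\big|\le10n\sqrt d$.*
- *(b) Every $S\subseteq[n]$ with $|S|\le N$ spans at most $3d^{4/5}|S|$ edges.*
- *(c) The sum of $\Delta$ over all heavy paths, of all lengths, is at most $n/d$.*
- *(d) In every path of $H$ with at most $s$ nodes, the last node has at most $d^{3/4}$ neighbours on the path.*

*Proof.* We condition on the positions.

(a) The diagonal terms contribute at most $d\le n\sqrt d$. The rest is a sum of independent centered variables bounded by 2, with total variance at most $2nd$. By Bernstein's inequality, its absolute value exceeds $9n\sqrt d$ with probability at most $2e^{-5n}$. There are $4^n$ pairs $(S,U)$.

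(b) Put $r=|S|$, $y=rd^{1/5}/n\le1$ and $\ell=3d^{4/5}$. By Chernoff's bound, a given $S$ fails with probability at most $(y/2)^{\ell r}$. There are at most $(ed^{1/5}/y)^r$ sets of size $r$. The total failure probability is at most $\sum_{r\ge1}(ed^{1/5}2^{-\ell})^r\to0$.

(c) Condition on a given sequence of $j+1$ nodes being a path, and put $\mu=d(j+1)$. The number $W$ of other edges of $H$ touching it satisfies $\mathbb Ee^W\le e^{(e-1)\mu}$, and $\Delta\le2j+2W$. If the path is heavy, then $W\ge3\mu$ and $\Delta\le3W\le9\mu e^{W-3\mu}$. Its expected contribution is therefore at most $9\mu e^{(e-4)\mu}\le e^{-\mu}$. The whole sum has expectation at most $\sum_{j\ge1}nd^je^{-d(j+1)}\le ne^{-d}$, and Markov's inequality applies.

(d) This is trivial if $d^{3/4}\ge s$. Otherwise, the expected number of offending paths is at most $snd^s(s\rho)^{\lfloor d^{3/4}\rfloor}$. The logarithm of this bound is $O(\log n\log d)-(1-o(1))d^{3/4}\log n$, which tends to $-\infty$. □

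### 3.2 Small sets carry few paths

Give a path ending at $v\in[n]$ the *weight* $1+\deg(v)/d$. For any node $u$ and any $S\subseteq[n]$, define
$$\Psi(u,S)=\sum_{j\ge1}D^{-j}\sum_{\substack{\text{paths }(u,v_1,\dots,v_j)\\ v_1,\dots,v_j\in S}}\Big(1+\frac{\deg v_j}d\Big).$$
The next proof borrows two devices. Reweighting high degree nodes is used in (Le–Levina–Vershynin), and absorbing bad nodes one at a time is used in (Alon–Kahale).

**Lemma 3.2.** *Suppose that the conclusions of Lemma 3.1 hold.*

- *(i) If $|S|\le N$, then $\sum_{u\in S}\Psi(u,S)\le N/4$.*
- *(ii) Every subset of $[n]$ of size at most $N/2$ is contained in a set $S$ such that $|S|\le N$ and $\Psi(u,S)\le1$ for all $u\in[n]\setminus S$.*

*Proof.* (i) By (b), every induced subgraph of $H[S]$ has a node of degree at most $6d^{4/5}$. Removing such nodes in turn orients $H[S]$ with out-degrees at most $6d^{4/5}$.

Put $\theta_u=(1+\deg(u)/d)^{-1}$ and $G_{uv}=\theta_u\theta_v\mathbf 1(u\to v)$. The row sums of $G$ are at most $6d^{4/5}$, and its column sums are at most $d$. Hence $\|G+G^\top\|\le5d^{9/10}$.

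On a path of length $j$ that is not heavy, the AM–GM inequality gives $\prod\theta_u^{-1}\le9^{j+1}$. Such a path in $S$ contributes at least $9^{-2(j+1)}$ to $\mathbf 1^\top(G+G^\top)^j\mathbf 1$, and its weight is at most $9^{j+1}$. So these paths have total weight at most $9^{3(j+1)}(5d^{9/10})^j|S|$. Dividing by $D^j$ and summing over $j\ge1$ gives $o(N)$.

A heavy path has weight at most $\Delta$. By (c), heavy paths contribute at most $n/d=o(N)$.

(ii) Starting from the given set, add nodes with $\Psi(u,S)>1$ one at a time. If the size reached $N$, at least $N/2$ nodes would have been added. Since $\Psi$ increases with $S$, this would contradict (i). □

### 3.3 Adding one step

Fix $q$, and let $V_1,\dots,V_q$ be disjoint subsets of $[n]$, chosen as functions of the positions and of $H$. Put $V_0=\{0\}$. Let $K^-_{aa'}$ and $K^+_{aa'}$ be the minimum and maximum of $K(X_u,X_v)$ over $u\in V_a$ and $v\in V_{a'}$.

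For a *word* $\omega=(\omega_1,\dots,\omega_j)\in[q]^j$, with $\omega_0=0$, let $Z(\omega)$ count the rooted paths of length $j$ whose $i$-th node lies in $V_{\omega_i}$ for each $i$. Each of these paths leaves
$$r_a(\omega)=|V_a|-\#\{i:\omega_i=a\}$$
nodes of $V_a$ unused. Call $\omega$ *admissible* if $r_a(\omega)\ge\beta n$ for all $a\in[q]$. Prefixes of admissible words are admissible.

**Proposition 3.3.** *There is a deterministic sequence $\delta_n\to0$ such that whp, for all admissible words $\omega$ of all lengths $j\ge0$ and all $a\in[q]$,*
$$(1-\delta_n)\,\rho K^-_{\omega_ja}\,r_a(\omega)\,Z(\omega)\le Z(\omega a)\le(1+\delta_n)\,\rho K^+_{\omega_ja}\,r_a(\omega)\,Z(\omega).\tag{9}$$

*Proof.* We work on the event of Lemma 3.1 and use induction on $j$. Put $L=\kappa\beta d/2$ and $j_0=\max(j-s,0)$. Fix a rooted path $\eta$ with word $(\omega_1,\dots,\omega_{j_0})$.

**Safe nodes.** Call a node $u$ *regular* if
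$$\Big|\sum_{v\in V_a\setminus\eta}(A_{uv}-k_n(X_u,X_v))\Big|\le d^{3/4}\quad\text{for all }a\in[q].$$
Apply (a) separately to the nodes with large positive and large negative discrepancy. This shows that at most $20qnd^{-1/4}\le N/2$ nodes of $[n]$ are irregular. Enlarge them, by a fixed rule, to a set $S=S(\eta)$ as in Lemma 3.2(ii). Call the nodes of $[n]\setminus S$ *safe*. A safe node is regular and satisfies $\Psi(u,S)\le1$.

If $j_0=0$, then $\eta=(0)$, and $S$ is determined by the positions and $H$. Given these, Chebyshev's inequality shows that node $0$ is regular with probability at least $1-q/\sqrt d$. By (a) and Lemma 3.2(i), the conditional mean of $\Psi(0,S)$ is at most
$$\frac\rho D\sum_{v\in S}\Big(1+\frac{\deg v}d+\Psi(v,S)\Big)\le\frac{4\rho N}D\to0.$$
So whp node $0$ has both properties of a safe node. This is a single event, the same for all words. We assume that it holds, and count $0$ as safe when $j_0=0$.

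**Growth from safe nodes.** For $j_0\le i\le j$, let $M_i$ count the extensions of $\eta$ with word $(\omega_1,\dots,\omega_i)$ whose last node $u$ is safe. By regularity and (d), each of them has
$$\sum_{v\in V_a\setminus\eta}k_n(X_u,X_v)\pm2d^{3/4}\tag{10}$$
one-step continuations into $V_a$. The sum is at least $2L$, and at most $D$ of the continuations enter $S$. Hence $M_{i+1}\ge LM_i$ for $i<j$.

**Paths ending in $S$.** Consider the extensions of $\eta$ with word $\omega$ that end in $S$. Those whose last safe node has index $i\in[j_0,j)$ have total weight at most
$$M_iD^{j-i}\le M_j(D/L)^{j-i}.$$
If there is no such index, then $j_0>0$ and $j-j_0=s$. By Lemma 3.2(i), these remaining extensions have total weight at most $nD^s$.

Now sum over $\eta$, and let $W$ be the total weight of the paths with word $\omega$ that end in their own set $S(\eta)$. When $j_0>0$, the induction hypothesis gives $Z(\omega)\ge L^sZ(\omega_1,\dots,\omega_{j_0})$. Since $n\le e^s$, we get
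$$W\le\big(2D/L+n(D/L)^s\big)Z(\omega)\le5(D/L)Z(\omega).$$

**Conclusion.** At most $W$ paths with word $\omega$ have an unsafe last node, and together they have at most $dW$ continuations. All the other paths satisfy (10), with $r_a(\omega)\le|V_a\setminus\eta|\le r_a(\omega)+s$.

We have $\rho K^\pm_{\omega_ja}r_a(\omega)\ge\kappa d^{0.98}$. The errors $d^{3/4}$, $\rho s$ and $dD/L=O(d^{0.97})$ are all $o(d^{0.98})$. This proves (9). The errors do not accumulate with $j$, because the induction uses only the crude growth rate $L$. □

## 4 Controlling the bulk of the path

In Sections 4 and 5, $x$ and $m$ may depend on $n$, and $m/n\to t$. If $t=1$, we assume (2). We omit the subscript $t$.

### 4.1 Completing a nearly spanning path

We use Theorem 1.4 of (Draganić–Montgomery–Munhá Correia–Pokrovskiy–Sudakov). It states that, for every sufficiently large constant $C$, a graph on a set $U$ of at least three nodes has a Hamilton cycle if both of the following hold:

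- every $S\subseteq U$ with $|S|<|U|/(2C)$ has at least $C|S|$ neighbours outside $S$;
- any two disjoint sets of size at least $|U|/(2C)$ are joined by an edge.

**Lemma 4.1.** *Under (2) there is $c_0>0$ such that whp all degrees of $H$ lie in $[c_0d,3d]$. Moreover, whp there is a set $R$, determined by $H$, such that $|R|\le\beta n$ and $H[U]$ has a Hamilton cycle whenever $R\subseteq U\subseteq[n]$ and $|U|\ge\sqrt\beta\,n$.*

*Proof.* Given $X_v$, the degree of $v$ is binomial with mean $\mu\in[\kappa d/2,d]$. It is below $\theta\mu$ with probability at most $e^{-\mu(1-\theta+\theta\log\theta)}$, and above $3d$ with probability at most $e^{-1.2d}$. By (2), both bounds are $o(1/n)$ for a small fixed $\theta>0$. This proves the first claim.

Select each node independently with probability $\beta/2$. For each node with fewer than $c_0\beta d/4$ selected neighbours, add all of its neighbours. The resulting set has expected size at most $\beta n/2+3dne^{-c_0\beta d/16}\le\beta n$. So there is a set $R$ of size at most $\beta n$ in which every node has at least $c_0\beta d/4$ neighbours.

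We check the two conditions for $H[U]$, with $C\ge2$. Put $N'=N/(C+1)$, which is less than $|U|/(2C)$. By Lemma 3.1(a), any two disjoint sets of size at least $N'$ are joined, since $\kappa\rho N'^2\asymp nd^{3/5}$. This gives the second condition. It also shows that a set with $N'<|S|<|U|/(2C)$ has at least $|U|-2|S|\ge C|S|$ outside neighbours in $U$.

Finally, suppose that $|S|\le N'$ and that $S$ has fewer than $C|S|$ outside neighbours in $U$. Together with these neighbours, $S$ forms a set of size at most $(C+1)|S|\le N$ which spans at least $c_0\beta d|S|/8$ edges. This contradicts Lemma 3.1(b). □

### 4.2 The number of paths and their profile

A *$\delta$-partition* is a partition of $Q$, up to a null set, into finitely many measurable cells $Q_a$ of positive measure, such that:

- $f$ and $\log\alpha$ vary by at most $\delta$ on each cell;
- $\log K$ varies by at most $\delta$ on each $Q_a\times Q_{a'}$ and each $\{y\}\times Q_a$.

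Such partitions exist by compactness and the boundedness of $f$. Let $p_a,\alpha_a,\nu_a$ be the integrals of $1,\alpha,\nu$ over $Q_a$. Then $p_a=(1-t)\alpha_a+t\nu_a$.

**Proposition 4.2.** *Let $t>0$, and put*
$$\bar Z_m=(n)_m(\rho\Lambda)^m\exp\Big(-n\int\log\alpha\Big).$$
*Then $Z_m>0$ whp, and $n^{-1}\log(Z_m/\bar Z_m)\to0$ in probability. For each bounded measurable $F$,*
$$\frac1m\sum_{i=1}^mF(X_{\gamma_{i-1}},X_{\gamma_i})\to\pi(F)\quad\text{in probability.}\tag{11}$$

*Proof.* **Lower bound.** If $t<1$, put $R=\emptyset$ and $m'=m$. If $t=1$, take $R$ from Lemma 4.1 and put $m'=\min(m,\lfloor(1-\sqrt\beta)n\rfloor)$. Fix a $\delta$-partition and let $V_a=\{v\in[n]\setminus R:X_v\in Q_a\}$. Whp, $\big||V_a|-np_a\big|\le\beta n+n^{2/3}$ for all $a$.

Let $\Omega$ be the set of words of length $m'$ whose letter counts $n_a$ satisfy $|n_a-m'\nu_a|\le n^{2/3}$. These words are admissible. Indeed, for $t<1$ we have $np_a-m'\nu_a=(1-t)\alpha_an+o(n)$. For $t=1$ we have $\nu=1$, so $np_a-m'\nu_a\ge\sqrt\beta\,np_a$.

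Iterating (9) gives, uniformly over $\Omega$,
$$Z(\omega)\ge e^{-o(n)}\rho^{m'}\prod_{i=1}^{m'}K^-_{\omega_{i-1}\omega_i}\prod_a(|V_a|)_{n_a}.$$
By Stirling's formula and $\sum_a\alpha_a=1$,
$$\begin{aligned}\log\frac{\prod_a(|V_a|)_{n_a}}{(n)_{m'}}&=n\sum_a\big(p_a\log p_a-(1-t)\alpha_a\log\alpha_a\big)+o(n)\\&=\sum_an_a\log\alpha_a-n\sum_ap_a\log\frac{\alpha_a}{p_a}+o(n).\end{aligned}$$
The last sum is at most $\int\log\alpha+\delta$.

By (8), the cells visited by $\xi_1,\dots,\xi_{m'}$ form a word of $\Omega$ with probability at least $1/2$. Hence (6) gives
$$\sum_{\omega\in\Omega}\prod_{i=1}^{m'}K^-_{\omega_{i-1}\omega_i}\alpha_{\omega_i}\ge\tfrac12\kappa^2e^{-\delta n}\Lambda^{m'}.$$
So at least $e^{-2\delta n-o(n)}\bar Z_{m'}$ rooted paths of length $m'$ avoid $R$.

If $m'<m$, apply Lemma 4.1 to the set formed by the unused nodes and the last node of such a path. Following the Hamilton cycle extends the path to length $m$, and distinct paths have distinct extensions. Finally, $\bar Z_m/\bar Z_{m'}\le d^{m-m'}=e^{o(n)}$, because $\sqrt\beta\log d\to0$. Thus $Z_m\ge e^{-3\delta n}\bar Z_m$ whp.

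**Upper bound.** For measurable $\mathcal B\subseteq Q^m$, let $Z_m(\mathcal B)$ count the rooted paths whose sequence of positions after the root lies in $\mathcal B$. By $\int\alpha=1$ and (6),
$$\mathbb E\Big[Z_m(\mathcal B)\prod_{v=1}^n\alpha(X_v)\Big]\le\kappa^{-2}(n)_m(\rho\Lambda)^m\,\mathbb P\big((\xi_1,\dots,\xi_m)\in\mathcal B\big).$$
Markov's inequality and the law of large numbers for $\log\alpha(X_v)$ show that whp
$$Z_m(\mathcal B)\le e^{\delta n}\bar Z_m\,\mathbb P\big((\xi_1,\dots,\xi_m)\in\mathcal B\big).$$
Taking $\mathcal B=Q^m$ completes the count. Next let $\mathcal B$ be the set on which the average in (11) differs from $\pi(F)$ by more than a fixed constant. By (8), its probability is exponentially small in $n$. Choosing $\delta$ small gives $Z_m(\mathcal B)/Z_m\to0$ in probability. □

## 5 Controlling the endpoint

### 5.1 Paths that leave room

**Proposition 5.1.** *If $t<1$, then $\langle f(X_{\gamma_m})\rangle-b_m^t(f,x)\to0$ in probability.*

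*Proof.* Proposition 3.3 with the single class $[n]$ shows that $Z_m>0$ whp. Fix an integer $\ell_0$ and a $\delta$-partition. Put $\ell=\min(m,\ell_0)$ and $V_a=\{v\in[n]:X_v\in Q_a\}$.

Let $\omega$ be the word of the first $m-\ell$ steps of $\gamma$. Then $r_a(\omega)/n\to(1-t)\alpha_a$ in probability. For $t=0$ this is the law of large numbers, and for $t>0$ it follows from (11).

Fix a point $y_0$ in the last cell of $\omega$, with $y_0=x$ if $\omega$ is empty. Applying (9) $\ell$ times shows that whp, for all $a_1,\dots,a_\ell$,
$$\frac{Z(\omega a_1\cdots a_\ell)}{Z(\omega)\,((1-t)d)^\ell}=e^{\pm(\ell\delta+o(1))}\int_{Q_{a_1}\times\dots\times Q_{a_\ell}}\prod_{i=1}^\ell K(y_{i-1},y_i)\alpha(y_i).$$
So, given the positions, the graph and $\omega$, the probability that $X_{\gamma_m}\in Q_a$ is within a factor $e^{2\ell\delta+o(1)}$ of $b_\ell^t(\mathbf 1_{Q_a},y_0)$. The conditional mean of $f(X_{\gamma_m})$ therefore differs from $b_\ell^t(f,y_0)$ by at most $2\delta+B(e^{2\ell_0\delta}-1)+o(1)$.

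If $\ell=m$, then $b_\ell^t(f,y_0)=b_m^t(f,x)$. Otherwise, (7) shows that the two differ by at most $8B\kappa^{-2}(1-\kappa)^{\ell_0}$. Average over $\omega$, and let $n\to\infty$, then $\delta\to0$, then $\ell_0\to\infty$. □

### 5.2 A decoupling argument for nearly spanning paths

Now let $t=1$. Let $I(\gamma)$ be the set of indices $1\le i\le m-2$ such that $\gamma_i$ is adjacent to $\gamma_m$. The rotation of (Pósa),
$$(\gamma,i)\mapsto\big((\gamma_0,\dots,\gamma_i,\gamma_m,\gamma_{m-1},\dots,\gamma_{i+1}),\,i\big),$$
is an involution on the pairs with $i\in I(\gamma)$. It exchanges the nodes in places $i+1$ and $m$. So for each graph and each function $\psi$ of the nodes,
$$\Big\langle\sum_{i\in I(\gamma)}\big(\psi(\gamma_m)-\psi(\gamma_{i+1})\big)\Big\rangle=0.\tag{12}$$
The next lemma lets us replace the edge indicators in (12) by their means, even though $\gamma$ depends on them.

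**Lemma 5.2.** *Let $z_1,\dots,z_{m-2}$ be uniformly bounded functions of the positions and of $\gamma$, and put*
$$\Xi(z)=\sum_{i=1}^{m-2}z_i\big(A_{\gamma_i\gamma_m}-k_n(X_{\gamma_i},X_{\gamma_m})\big).$$
*Then $\mathbb E|\Xi(z)|=o(d)$.*

*Proof.* By linearity we may assume $0\le z_i\le1$. Condition on the positions and on $\gamma$. The edge indicators outside $\gamma$ then follow their original product law, reweighted by $1/Z_m$. This weight is a decreasing function of the edges. By Harris' inequality, such a reweighting can only lower the mean of an increasing function. Therefore
$$\mathbb E\,\Xi(z)_+\le\sqrt d,\qquad\mathbb E\,d^{\mathrm{off}}\le\rho(n-m)=o(d),$$
where $d^{\mathrm{off}}$ is the number of neighbours of $\gamma_m$ off the path.

We have $\Xi(z)_-\le\Xi(1)_-+\Xi(1-z)_+$ and $\Xi(1)_-\le d$. It thus remains to show that $\Xi(1)_-/d\to0$ in probability. Fix $\delta>0$, and call $v\in[n]$ *poor* if
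$$\deg v<\sum_{u\in[n]\setminus\{v\}}k_n(X_u,X_v)-\delta d.$$
Since $|I(\gamma)|=\deg\gamma_m-1-d^{\mathrm{off}}$, we have $\Xi(1)\ge-\delta d-1-d^{\mathrm{off}}$ unless $\gamma_m$ is poor. So it suffices to show that whp $\gamma_m$ is not poor.

Let $J=\lceil16/\delta^2\rceil$. We claim that whp no node has $J$ poor nodes within distance two in $H$. Otherwise, $H$ contains a tree with at most $2J+1$ nodes, $J$ of which are poor. For each of these $J$ nodes, the number of neighbours outside the tree is at least $\delta d/2$ below its mean. Given the positions, these $J$ events are independent of each other and of the edges of the tree. Each has probability at most $e^{-\delta^2d/8}$. The expected number of such trees is $O(nd^{2J}e^{-2d})$, which tends to zero because $d\ge\log n$. This proves the claim.

For $i\in I(\gamma)$, the nodes $\gamma_{i+1}$ are distinct and lie within distance two of $\gamma_m$ in $H$. Apply (12) to the indicator of the poor nodes. This gives, whp,
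$$\big\langle|I(\gamma)|\,\mathbf 1(\gamma_m\text{ is poor})\big\rangle\le J.$$
By Lemma 4.1 and the bound on $d^{\mathrm{off}}$, we have $|I(\gamma)|\ge c_0d/2$ whp. Hence $\mathbb P(\gamma_m\text{ is poor})\le2J/(c_0d)+o(1)\to0$. □

**Proposition 5.3.** *If $t=1$, then $\langle f(X_{\gamma_m})\rangle\to\int fg$ in probability.*

*Proof.* Let $F$ be bounded and measurable on $Q$. By (12) and Lemma 5.2,
$$\Big\langle\frac1n\sum_{i=1}^{m-2}K(X_{\gamma_m},X_{\gamma_i})\big(F(X_{\gamma_m})-F(X_{\gamma_{i+1}})\big)\Big\rangle\to0\quad\text{in }L^1.$$
Here $\nu=1$. So (11) gives, for each $y$ and in probability,
$$\frac1n\sum_iK(y,X_{\gamma_i})\to c(y),\qquad\frac1n\sum_iK(y,X_{\gamma_i})F(X_{\gamma_{i+1}})\to TPF(y).$$
Both limits are uniform in $y$, by equicontinuity. Hence $\langle(cF-TPF)(X_{\gamma_m})\rangle\to0$ in probability.

It remains to solve $cF-TPF=f-\int fg$. The operator $\Pi=c^{-1}TP$ is Markov. Its transition density is at least $\kappa g$, so it contracts oscillations. By (5), $Tg\cdot P\psi=T(g\psi)$, and therefore
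$$\int cg\,\Pi\psi=\int Tg\cdot P\psi=\int T(g\psi)=\int cg\,\psi.$$
So the stationary density of $\Pi$ is proportional to $cg$. The function $\psi=(f-\int fg)/c$ has mean zero under this density. Thus $F=\sum_{j\ge0}\Pi^j\psi$ is bounded and solves the equation. □

## 6 Risk convergence for all orders

### 6.1 Main Results

**Theorem 6.1.** *In the framework of Section 1.3, let $\bar m_n\le n$. Suppose that either*

- *(i) $n\rho_n\to\infty$ and $\limsup\bar m_n/n<1$, or*
- *(ii) condition (2) holds.*

*Then*
$$\sup_{1\le m\le\bar m_n}\ \sup_{x\in Q}\ \mathbb E\big(\hat f_{GNW,m}(x)-b_m^{m/n}(f,x)\big)^2\to0.$$
*In particular, if $m\le\bar m_n$, $m\to\infty$ and $m/n\to t$, then $\hat f_{GNW,m}(x)\to\int fg_t$ in mean square.*

*Proof.* By passing to subsequences, it suffices to treat sequences $x_n$ and $m_n$ with $m_n/n\to t$. Under (i) we have $t<1$, so Section 5 applies in both cases.

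Continuity of $t\mapsto\varphi_t$ and the uniform bound (7) give $b_m^{m/n}(f,x)-b_m^t(f,x)\to0$. Put $\mu_i=w_m(i)/Z_m$, with $\mu_i=0$ if $Z_m=0$. By Propositions 5.1 and 5.3, together with (7) and boundedness,
$$\mathbb E\Big(\sum_i\mu_if(X_i)-b_m^t(f,x)\Big)^2\to0.\tag{13}$$

The noise term $\sum_i\mu_i\epsilon_i$ has second moment $\sigma^2\mathbb E\sum_i\mu_i^2$. To bound it, attach an independent uniform sign $\zeta_i$ to each position. This gives a model on $Q\times\{\pm1\}$ with the same graph, whose kernel ignores the signs. By uniqueness, the solution of (3) also ignores them, so $b_m^t(\zeta,\cdot)=0$. Applying (13) in this model, with the sign as regression function, gives
$$\mathbb E\sum_i\mu_i^2=\mathbb E\Big(\sum_i\mu_i\zeta_i\Big)^2\to0.$$
The last statement of the theorem follows from (7). □

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1, let $m\le\bar m_n$ and $m/n\to t$. Then*
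$$\mathbb E\Big(\hat f_{GNW,m}(x)-\frac{T^mf(x)}{T^m1(x)}\Big)^2\to0\quad\text{for every bounded measurable }f$$
*if and only if $t=0$ or $c$ is constant.*

*Proof.* If $t=0$, then $\alpha_t=1$. If $c$ is constant, then $\varphi_t=\alpha_t=1$ for all $t$. In both cases the theorem gives the claim.

Conversely, suppose that the convergence holds and $t>0$. By the theorem and (7), $g_t=g_0$. Then $\varphi_t\propto Tg_t=Tg_0\propto g_0=g_t\propto\alpha_t\varphi_t$. So $\alpha_t$ is constant. By (3), $\varphi_t$ and $c$ are constant too. □

**Corollary 6.3.** *If $K$ is positive semidefinite and $c$ is not constant, then*
$$\int c\,g_1<\int c<\int c\,g_0.$$

*Proof.* We have $\int cg_0=\int Tg_0=\Lambda_0$. This is the norm of $T$, since $g_0$ is a positive eigenfunction. It exceeds $\int c=\int T1$, since the constant function is not an eigenfunction.

For $t=1$, the product $g_1Tg_1$ is a constant $\theta$, and $g_1$ is not constant. By Jensen's inequality, $\int cg_1=\int Tg_1=\theta\int g_1^{-1}>\theta$. The Cauchy–Schwarz inequality for the quadratic form of $T$ gives $(\int cg_1)^2\le\theta\int c$. Together these give $\int cg_1<\int c$. □

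For a narrow Gaussian kernel, the limit in Theorem 6.1 becomes explicit. The proof is in the Appendix.

**Theorem 6.4.** *Let $Q$ be a compact subset of Euclidean space. Suppose that the design has a Lebesgue density $p(y)$ whose restriction to $Q$ is continuous, and let $K(y,z)=e^{-\|y-z\|^2/h^2}$. For $0<t<1$, define $\lambda>0$ by $\int(p(y)-\lambda)_+\,dy=t$. Then*
$$\lim_{h\to0}\int f(y)g_t(y)p(y)\,dy=\frac{\int f(y)\sqrt{(p(y)-\lambda)_+}\,dy}{\int\sqrt{(p(y)-\lambda)_+}\,dy}.$$

### 6.2 Discussion

**Remark 1 (The degree conditions are sharp)** If $n\rho_n$ is bounded along a subsequence, node $0$ is isolated with probability bounded away from zero along it. The conclusion of Theorem 6.1 then fails for $f=1$. If $\limsup_n\min_yd_n(y)/\log n<1$, then $H$ is disconnected whp (Devroye–Fraiman, Theorem 1). In that case $Z_n=0$, so the constant 1 in (2) cannot be lowered.

**Remark 2 (The friendship paradox reverses)** Corollary 6.3 says that the endpoint of a long path of length $o(n)$ has above average expected degree, while the endpoint of a Hamilton path has below average expected degree. For a rank one kernel, $\varphi_t\propto c$, and so
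$$g_t\propto\frac{c}{1-t+t\lambda_tc^2}$$
for a constant $\lambda_t>0$. The weights move from the expected degree to its reciprocal.

**Remark 3 (Levelling the design)** The proof of Theorem 6.4 shows that, for small bandwidth, the unused nodes have density close to $\min(p,\lambda)$. The path removes the peaks of the design, and the estimator averages $f$ only over those peaks. The square root has the same form as the Thomas–Fermi profile of a trapped Bose gas.

**Remark 4 (Scope)** We prove convergence without a rate. Positivity of $K$ excludes the random geometric graph, and in Theorem 6.4 the limit $n\to\infty$ is taken before $h\to0$. Since the limit forgets $x$ as $m\to\infty$, the results describe the bias of high orders and give no reason to use them for prediction.

## 7 Appendix

### 7.1 Proof of Theorem 6.4

In this proof, integrals are with respect to Lebesgue measure on $Q$, and functions vanish outside $Q$. Put
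$$u=(1-t)\alpha p,\qquad v=p-u=t\nu p,\qquad u_*=\min(p,\lambda),\qquad v_*=p-u_*.$$
Then $g_tp\propto\sqrt{uv}$ and $\sqrt{u_*v_*}=\sqrt{\lambda v_*}$. These four functions are bounded by $\sup p$, so it suffices to show that $u\to u_*$ in $L^1$.

Let $J$ denote the Gaussian kernel normalized to have mass one on the whole space, and also convolution with it. Equation (3) says that $J(u\varphi)=\theta\varphi$ on $Q$, for some $\theta=\theta_h>0$. We bound $\theta$ from both sides.

The transition density $J(y-z)u(z)\varphi(z)/(\theta\varphi(y))$ has stationary density $v/t$. Its averaged Kullback–Leibler divergence from $J(y-\cdot)$ is nonnegative, which gives
$$t\log\theta\le\int v\log u.$$

Next put $a_h=t^{-1}\int\sqrt{v_*}\,J\sqrt{v_*}$ and $v_h=a_h^{-1}\sqrt{v_*}\,J\sqrt{v_*}$. Then $a_h\to1$, $\int v_h=t$ and $v_h\to v_*$ in $L^1$. The symmetric operator $\sqrt u\,J\sqrt u$ on $L^2(\{p>0\})$ has the positive eigenfunction $\sqrt u\,\varphi$, so its norm is $\theta$. Testing it on $\sqrt{v_*/t}$ and applying Jensen's inequality gives
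$$t\log\theta\ge t\log a_h+\int v_h\log u.$$

By uniform continuity, $v_h\le v_*+o(1)$ uniformly on $Q$. Also $v_h$ vanishes wherever $v_*$ does. So $u_h=p-v_h$ is nonnegative for small $h$, and it has the same mass $1-t$ as $u$ and $u_*$. The two bounds on $\theta$, followed by Gibbs' inequality, give
$$\int u\log u\le\int u_h\log u+o(1)\le\int u_h\log u_h+o(1)=\int u_*\log u_*+o(1).$$

Finally, $(u-u_*)\log(u_*/\lambda)\ge0$ wherever $p>0$, because $u\le p$. Hence $\int u\log u_*\ge\int u_*\log u_*$. It follows that $\int u\log(u/u_*)\to0$, and Pinsker's inequality gives $u\to u_*$ in $L^1$. □
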